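# Prescribed Routes and Return Maps in a Neural Field Model with Weak, Slow Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the neural field with weak, slow adaptation and weak stationary input that Park and Ermentrout reduced to a Volterra equation for the centroid of a bump on the torus. We fix the network and ask what the input alone can make the bump do. We assume a kernel whose nonconstant Fourier coefficients are positive, a stable bump, and a generic condition on the Fourier coefficients of its firing rate. Below the drift threshold, the bump comes to rest for every input. Above it, every closed route with transversal self-crossings, if run slowly enough, is approximated by a stable periodic solution for some input. A work inequality determines, up to the case of equality, which timed routes can be stored in this way. For routes without crossings it gives the exact minimal lap time. Wherever the inequality is strict, the return map in a thin tube about the route can be made to approximate any smooth map of any finite dimension, multiplied by a contraction. In particular, hyperbolic chaotic attractors of arbitrarily large dimension occur at every adaptation strength above the threshold. The results hold for the full neural field, once the small parameter is below a bound that depends on the input.

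## 1 Introduction

Hippocampal neurons can fire in long, reproducible sequences while the sensory surroundings stay the same. Itskov et al. [1] proposed a mechanism for this. Mexican-hat coupling on a torus sustains a bump of activity, adaptation sets the bump in motion, and fixed heterogeneities bend its path into a complicated curve.

The simplest motions of such bumps are well understood. In [2], the authors construct traveling pulses for slow adaptation. The drift bifurcation at which a bump starts to move is analyzed in [3], and the oscillations of a bump pinned by an input are treated in [4, 5]. Park and Ermentrout [6] took up the model of [1], representing the heterogeneity by a stationary input. They derived a phase equation for the centroid and used it to analyze sloshing and constant velocity solutions. They also found aperiodic attractors numerically, and noted that earlier studies had not shown these to exist on the torus with an even kernel. Their work raises two questions. Which trajectories can a fixed heterogeneity hold stably? How complicated can an attractor be?

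Arbitrary dynamics are known to occur when the network itself may be designed. Building on Poláčik's realization of vector fields [7], Vakulenko [8] obtained any structurally stable dynamics in Hopfield networks and related systems. Rakotomalala and Zimmer [9] approximate general field dynamics over finite times by choosing the connections of a layered neural field. Turing machines have been built from designed neural fields [10] and from ring attractors driven by a controller [11].

In this paper, we answer the two questions above for one fixed network with symmetric, translation invariant connections. The model, taken from [6], is

$$
\partial_t u=-u+K*f(u)+\varepsilon\,[\,I(x)-gz\,],\qquad \partial_t z=\varepsilon\beta\,(u-z), \tag{1}
$$

on $\Omega=(\mathbb R/2\pi\mathbb Z)^2$, with $g,\beta>0$. We put $\gamma=g/\beta$, so that the drift threshold is $\gamma=1$. Periods and time derivatives denoted by primes refer to the slow time $\tau=\varepsilon\beta t$. We call a function *symmetric* if it is invariant under the symmetries of the square, and we make the following assumptions.

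- **(H1)** $K$ is smooth and symmetric, and $\kappa_k=\int_\Omega Ke^{-ik\cdot x}dx>0$ for $k\ne0$. The firing rate $f$ is smooth, with $f'>0$.
- **(H2)** There is a symmetric bump $u_0=K*f(u_0)$ that no nonzero translation leaves invariant. The operator $L_0h=-h+K*(f'(u_0)h)$ has a double eigenvalue $0$, and the rest of its spectrum is negative.
- **(H3)** The Fourier coefficients of $f(u_0)$ with $k\neq0$ are nonzero.

The Mexican hat used in [6] has $\kappa_k=\sqrt\pi\,(2e^{-|k|^2}-3e^{-9|k|^2/4})$ and satisfies (H1). Appendix A shows that (H3) is generic, and that networks with a logistic firing rate satisfying all three assumptions exist.

Let $\mu=\int_\Omega f'(u_0)(\partial_1u_0)^2dx$. Put $\bar\kappa_0=1$ and $\bar\kappa_k=\kappa_k$ for $k\ne0$. We take $u$, $z$ and $I$ in the Hilbert space $\mathcal H$ of real functions with inner product

$$
\langle a,b\rangle=\frac{4\pi^2}{\mu}\sum_k \frac{\hat a_k\overline{\hat b_k}}{\bar\kappa_k},\qquad a=\sum_k\hat a_ke^{ik\cdot x},
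$$

and norm $|\cdot|$. This space consists of smooth functions. It contains the trigonometric polynomials and $K*L^2(\Omega)$, so (1) is a smooth differential equation in $\mathcal H\times\mathcal H$. The translates $u_\theta=u_0(\cdot-\theta)$ form an embedded torus $\mathcal M\subset\mathcal H$. A *bump solution* is one for which $u$ stays within distance $\rho$ of $\mathcal M$ for all $\tau\ge0$. Here $\rho>0$ is a small constant that depends only on $K$, $f$ and $u_0$.

**Theorem 1.** *Assume (H1), (H2) and $g<\beta$. For every input $I$ there is $\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$, every bump solution satisfies $\partial_tu\to0$ and $\partial_tz\to0$ as $t\to\infty$.*

To describe what happens above the threshold, we use the normalized interaction function of [6] and the force that adaptation exerts along a periodic path $\theta$:

$$
H(\theta)=\frac1\mu\int_\Omega f'(u_0(x))\nabla u_0(x)\,u_0(x+\theta)\,dx,\qquad
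M[\theta](\tau)=\int_0^\infty e^{-s}H\big(\theta(\tau)-\theta(\tau-s)\big)\,ds .
$$

A *route* of period $T$ is a smooth immersion $\Theta:\mathbb R/T\mathbb Z\to\Omega$ whose only self-intersections are transversal double points, called crossings. We always place $\Theta(0)$ away from the crossings. Every continuous closed curve is a uniform limit of routes.

The crossings cut a route into oriented arcs. A *circuit* is a cyclic sequence of distinct arcs, each starting where the previous one ends, so a circuit may change strands at a crossing. The whole route is always a circuit. The *work* of an arc or circuit is

$$
W=\int\Big(\gamma\,M[\Theta]\cdot\Theta'-|\Theta'|^2\Big)\,d\tau , \tag{2}
$$

integrated over the corresponding times. A route is *admissible* if every circuit has positive work.

A route is *storable* if for every $\delta>0$ there is an input with the following property. For all sufficiently small $\varepsilon$, (1) has an exponentially orbitally stable periodic solution, with period within $\delta$ of $T$, such that $|u(\tau)-u_{\Theta(\tau)}|<\delta$ over one period.

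**Theorem 2.** *Assume (H1)–(H3).*

*(a) Every admissible route is storable. Conversely, every circuit of a storable route has nonnegative work.*

*(b) If $g\le\beta$, no route is storable. If $g>\beta$ and $\Theta$ is any route of period $1$, then $\Theta(\tau/T)$ is admissible for all large $T$.*

*(c) Let $g>\beta$, let $\Theta$ have period $1$ and no crossings, and write $u_{\Theta(s)}=\sum_m\phi_me^{2\pi ims}$. Then $\Theta(\tau/T)$ is storable if and only if $T\ge T_*$, where $T_*$ is the unique positive root of*

$$
\sum_m m^2|\phi_m|^2\left(\frac{\gamma}{1+(2\pi m/T)^2}-1\right)=0. \tag{3}
$$

The input can also prescribe how the state changes from one lap to the next.

**Theorem 3.** *Assume (H1)–(H3). Let $\Theta$ be an admissible route of period $T$, let $d,r\ge1$ and $\delta>0$, and let $G:\mathbb R^d\to\mathbb R^d$ be any smooth map. There are a trigonometric polynomial $I$ and $\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$, the flow of (1) has a local cross-section with smooth coordinates $(X_1,X_2,X_3)\in\mathbb R^d\times\ell^2\times\ell^2$ in which the following statements hold.*

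1. *Every solution starting in the unit ball returns to the section at a time within $\delta$ of $T$. Until then, $|u(\tau)-u_{\Theta(\tau)}|<\delta$.*
2. *On the unit ball, this return map is within $\delta$ in $C^r$ of*

$$
(X_1,X_2,X_3)\mapsto\big(G(X_1),\,e^{-T}X_2,\,0\big). \tag{4}
$$

**Corollary 4.** *Assume (H1)–(H3) and $g>\beta$. Let $\Psi$ be a smooth diffeomorphism of a closed manifold $Q$, and take any route, run slowly enough. There is an input such that, for all sufficiently small $\varepsilon$, the return map has an attracting invariant $C^1$ copy of $Q$ on which it is as $C^1$-close to $\Psi$ as desired. In particular, every hyperbolic toral automorphism is topologically conjugate to the return map on an attractor of (1).*

The paper is arranged as follows. Section 2 derives the phase equation with the estimates needed to return to (1), and Section 3 proves Theorem 1. In Section 4 we deform an admissible route into a stable periodic solution by inserting many small hairpin turns, in the spirit of Nash's corrugations [12]. In Section 5 we show that, on one short stretch of this solution, sideways displacements of the bump can read and rewrite any finite number of components of the adaptation field. This completes the proofs. We end with a discussion of the limits of the results.

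## 2 Derivation of the Phase Equation

Replacing $(\varepsilon,I,g)$ by $(\varepsilon\beta,I/\beta,\gamma)$, we may assume $\beta=1$. With $\mathcal N(u)=-u+K*f(u)$, the model reads

$$
u'=\varepsilon^{-1}\mathcal N(u)+I-\gamma z,\qquad z'=u-z .
$$

All derivatives of $\mathcal N$ are bounded on bounded subsets of $\mathcal H$. Let $L_\theta=D\mathcal N(u_\theta)$ and $U_\theta=D_\theta u_\theta:\mathbb R^2\to\mathcal H$. We will use three facts.

1. For $\xi\in\mathbb R^2$ and $h\in\mathcal H$,
$$
\langle U_\theta\xi,h\rangle=\mu^{-1}\int_\Omega f'(u_\theta)\,(U_\theta\xi)\,h\,dx. \tag{5}
$$
2. $U_\theta^*U_\theta=1$, $\;L_\theta U_\theta=0$, $\;U_\theta^*L_\theta=0$ and $U_\theta^*u_\theta=0$.
3. $-U_\theta^*u_\psi=H(\theta-\psi)$. In particular, $H(0)=0$ and $DH(0)=1$.

Differentiating $\mathcal N(u_\theta)=0$ gives $U_\theta\xi=K*(f'(u_\theta)U_\theta\xi)$. The function $f'(u_\theta)U_\theta\xi$ has mean zero, so (5) is Parseval's identity. The remaining statements follow from (5), the symmetry of $u_0$ and $K$, and the constancy of $|u_\theta|$.

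Each $u$ near $\mathcal M$ can be written uniquely as $u=u_\theta+\varepsilon v$, with $u_\theta$ the nearest point of $\mathcal M$, so that $U_\theta^*v=0$. Write $\varepsilon^{-1}\mathcal N(u)=L_\theta v+\varepsilon\mathcal N_2(\theta,v,\varepsilon)$ and put

$$
R=I-\gamma z+\varepsilon\mathcal N_2,\qquad \tilde L_\theta=L_\theta-U_\theta U_\theta^* .
$$

Differentiating the constraint $U_\theta^*v=0$, we obtain

$$
\theta'=\big(1-\varepsilon\nabla_\theta^2\langle u_\theta,v\rangle\big)^{-1}U_\theta^*R,\qquad
z'=u_\theta+\varepsilon v-z,\qquad
\varepsilon v'=\tilde L_\theta v+R-U_\theta\theta'. \tag{6}
$$

We consider (6) for all $v\in\mathcal H$. It implies $\varepsilon(U_\theta^*v)'=-U_\theta^*v$, so the constraint is invariant.

At $\varepsilon=0$ we find $v=v_*(\theta,z):=-\tilde L_\theta^{-1}(1-U_\theta U_\theta^*)(I-\gamma z)$, which lies in $\ker U_\theta^*$, and the phase equation

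$$
\theta'=-\nabla V(\theta)-\gamma U_\theta^*z,\qquad z'=u_\theta-z,\qquad V(\theta)=-\langle u_\theta,I\rangle . \tag{7}
$$

On a periodic solution, $z$ equals $z[\theta](\tau)=\int_0^\infty e^{-s}u_{\theta(\tau-s)}ds$, and $-U_\theta^*z[\theta]=M[\theta]$. Then (7) becomes the Volterra equation of [6],

$$
\theta'=-\nabla V(\theta)+\gamma M[\theta]. \tag{8}
$$

By (H3), every real trigonometric polynomial $V$ arises, up to a constant, from a trigonometric polynomial $I$.

We say that maps *converge smoothly* if they and each of their derivatives converge uniformly on bounded sets. The next lemma is a version of standard singular perturbation theory (compare [13]).

**Lemma 5.** *Assume (H1) and (H2), let $\rho$ be small, and fix $I$.*

*(a) There is a constant $C_I$ such that, for small $\varepsilon$, every bump solution has $\limsup_{\tau\to\infty}|v|\le C_I$.*

*(b) Let $\tau$ range over a compact subinterval of $(0,\infty)$. As a function of $\tau$ and the initial data of (6), $(\theta,z)(\tau)$ converges smoothly to the flow of (7) as $\varepsilon\to0$, and $v-v_*(\theta,z)$ converges smoothly to $0$. For bounded initial data, $v$ stays bounded and the convergence of $(\theta,z)$ is uniform down to $\tau=0$.*

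*Proof.* By (H2), $e^{t\tilde L_\theta}$ decays exponentially. The decay is uniform in $\theta$ because translations are isometries. Choose $t_0$ with $\|e^{t_0\tilde L_\theta}\|\le1/4$, and freeze $\theta$ on successive intervals of length $\varepsilon t_0$. This shows that, whenever $\varepsilon|\theta'|$ is small enough, the evolution operator of $\varepsilon v'=\tilde L_{\theta(\tau)}v$ satisfies

$$
\|\mathcal T(\tau,s)\|\le Ce^{-c(\tau-s)/\varepsilon}. \tag{9}
$$

While $|\varepsilon v|\le\rho$, the variable $z$ is bounded and $|R|\le R_0+C\rho|v|$. Only $R_0$ depends on $I$, $\gamma$ and the bound for $z$. Thus $\varepsilon|\theta'|\le C(\varepsilon R_0+\rho^2)$, and (9) applies. Variation of constants gives

$$
\sup|v|\le C\big(|v(0)|+R_0+\rho\sup|v|\big),\qquad \limsup|v|\le C\big(R_0+\rho\limsup|v|\big).
$$

We fix $\rho$ with $C\rho<1/2$. The second inequality proves (a), because $\limsup|z|\le|u_0|+\rho$. The first shows that bounded initial data give solutions that are bounded independently of small $\varepsilon$.

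For (b), put $p=(\theta,z)$ and $\zeta=v-v_*(p)$. Then

$$
p'=F_0(p)+\varepsilon F_1(p,\zeta,\varepsilon),\qquad \varepsilon\zeta'=\tilde L_\theta\zeta+\varepsilon F_2(p,\zeta,\varepsilon),
$$

where $F_0$ is the vector field (7) and the $F_i$ have bounded derivatives on the region in question. By (9), $\zeta=O(\varepsilon+e^{-c\tau/\varepsilon})$. By Gronwall's inequality, $p$ converges uniformly to the solution of (7).

Let $(p_k,\zeta_k)$ be a derivative of order $k$ with respect to the initial data, and suppose that all lower derivatives are bounded. Then

$$
p_k'=O(1+|p_k|+|\zeta_k|),\qquad \varepsilon\zeta_k'=\tilde L_\theta\zeta_k+O(1+|p_k|+\varepsilon|\zeta_k|).
$$

By (9), $\sup_{[0,\tau]}|\zeta_k|\le C(1+\sup_{[0,\tau]}|p_k|)$. Gronwall's inequality now bounds both, uniformly in $\varepsilon$.

To include derivatives in time, multiply the vector field by a parameter in a compact subset of $(0,\infty)$, append this parameter to $p$, and apply the same argument to the time-one map. Uniform convergence and uniform bounds on all derivatives give smooth convergence by interpolation. ∎

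## 3 Stationary Bump Solutions on the Torus

We prove Theorem 1. After a transient, Lemma 5(a) bounds $v$ and $\theta'$ independently of $\varepsilon$. Let

$$
w=u-z=z',\qquad \omega=(1-U_\theta U_\theta^*)u',\qquad m=|u'|+|w|.
$$

We add an adaptation term to the usual energy of a symmetric network [14]:

$$
\mathcal E=\frac1\mu\int_\Omega\left[(\varepsilon^{-1}+\gamma)\int_0^{u}sf'(s)\,ds-\frac{f(u)\,K*f(u)}{2\varepsilon}-If(u)\right]dx+\frac\gamma2|w|^2 .
$$

Direct differentiation gives

$$
\mathcal E'=-\frac1\mu\int_\Omega f'(u)\,u'\,(u'-\gamma w)\,dx+\gamma\langle w,u'-w\rangle .
$$

By (5), $\mu^{-1}\int f'(u)u'h\,dx=\langle u',h\rangle+O\big((|\omega|+\varepsilon|u'|)\,|h|\big)$. Since $0<\gamma<1$, it follows for small $\varepsilon$ that

$$
\mathcal E'=-(1-\gamma)|u'|^2-\gamma|u'-w|^2+O\big(|\omega|m+\varepsilon m^2\big)\le-cm^2+C|\omega|^2 .
$$

Differentiating the equation for $u$ gives $u''=\varepsilon^{-1}L_\theta u'+O(m)$, and hence $\omega'=\varepsilon^{-1}\tilde L_\theta\omega+O(m)$. By (9) and Young's convolution inequality,

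$$
\int_{\tau_0}^\tau|\omega|^2\le C|\omega(\tau_0)|^2+C\varepsilon^2\int_{\tau_0}^\tau m^2 .
$$

The energy is bounded along the solution. For small $\varepsilon$, the last two displays therefore give $\int_{\tau_0}^\infty m^2<\infty$. Since $m$ is Lipschitz in time, $m\to0$. ∎

## 4 Non-Constant Velocity Bump Solutions on the Torus

### 4.1 The Work Condition

We prove three statements about the work.

1. Every circuit of a storable route has $W\ge0$.
2. If $\Theta$ has period $1$, the work of the whole route $\Theta(\tau/T)$ is $4\pi^2/T$ times the left side of (3).
3. If $\gamma>1$, then $\Theta(\tau/T)$ is admissible for large $T$.

For the first statement, fix $\delta<\rho$ in the definition of storability. By Lemma 5(a), the centroids of the periodic solutions are uniformly Lipschitz and satisfy (8) up to $O(\varepsilon)$. A subsequence converges as $\varepsilon\to0$ to a periodic solution $\theta_\delta$ of (8), with some potential $V_\delta$.

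Along $\theta_\delta$, the integrand in (2) is the derivative of $V_\delta(\theta_\delta)$. The work therefore vanishes on every closed chain of arcs of $\theta_\delta$. Applied to the whole orbit, this bounds $\theta_\delta'$ in $L^2$ independently of $\delta$, because $M$ is bounded.

As $\delta\to0$, we have $\theta_\delta\to\Theta$ uniformly and weakly in $H^1$ on bounded intervals, and $M[\theta_\delta]\to M[\Theta]$ uniformly there. A transversal crossing survives uniformly small perturbations, by a degree argument. Each circuit of $\Theta$ is thus a limit of closed chains of arcs of $\theta_\delta$. Weak lower semicontinuity of $\int|\theta'|^2$ gives $W\ge0$.

For the second statement, let $\theta=\Theta(\tau/T)$ and $w=u_\theta-z[\theta]$. Then $w'+w=(u_\theta)'$, so

$$
M\cdot\theta'=\langle(u_\theta)',w\rangle=|w|^2+\tfrac12(|w|^2)' .
$$

Also $|\theta'|=|(u_\theta)'|$. Hence $W=\int_0^T\big(\gamma|w|^2-|(u_\theta)'|^2\big)d\tau$, and Parseval's identity gives the claim.

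For the third statement, $DH(0)=1$ gives $M[\theta]=\theta'+O(T^{-2})$. The integrand of (2) is then $(\gamma-1)|\theta'|^2+O(T^{-3})$, which is positive everywhere for large $T$.

The left side of (3) is negative if $\gamma\le1$. If $\gamma>1$, it increases strictly with $T$ from negative to positive values. Storability passes to the limit $T\downarrow T_*$ by its definition. All of Theorem 2 will therefore follow once we show that admissible routes are storable.

**Remark.** For an axial route, (3) is the equation of [6] for the speed of a freely traveling bump.

### 4.2 Existence

We identify tangent vectors of $\Omega$ with complex numbers. The following curve is the hairpin that we will insert into a route.

**Lemma 6.** *There are smooth $1$-periodic functions $\chi:\mathbb R\to\mathbb C$, vanishing near the integers and with $\|\chi'\|^2:=\int_0^1|\chi'|^2$ arbitrarily small, such that $\Gamma(\sigma)=\sigma+\chi(\sigma)$ embeds $(0,1)$ in the strip $0<\operatorname{Re}<1$ and*

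$$
\int_0^1\frac{d\sigma}{\Gamma'(\sigma)}=0. \tag{10}
$$

*Proof.* Fix an embedded S-shaped curve that agrees with the real axis outside a disc and contains a straight segment directed along $-1$. Shrink it by a small factor $\lambda$ and insert it at the middle of $[0,1]$. The resulting arc has length $1+O(\lambda)$. Let $s$ be its arclength and $\mathbf t$ its unit tangent.

Take smooth functions $m_\pm(s)\ge0$ of integral $1$, with $m_-$ supported on the backward segment and $m_+$ fixed and supported in $(1/8,1/4)$. Traverse the arc with speed

$$
\mathsf v=\big(1+(1-\nu)m_--\nu m_+\big)^{-1/2}.
$$

For every small $\nu\ge0$, we have $\int\bar{\mathbf t}\,\mathsf v^{-2}ds=1-(1-\nu)-\nu=0$. This is the integral in (10).

The travel time $\int ds/\mathsf v$ exceeds $1$ at $\nu=0$. It is at most $1+O(\sqrt\lambda)-\nu/2$, because $\int\sqrt{m_-}\,ds=O(\sqrt\lambda)$. It therefore equals $1$ for some $\nu=O(\sqrt\lambda)$. For this value, $\|\chi'\|^2=\int\mathsf v\,ds-1=O(\sqrt\lambda)$. ∎

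**Proposition 7.** *Let $\Theta$ be admissible. After an arbitrarily small uniform change of $\Theta$ to another route, there are routes $\theta_N$ of the same period $T$, converging uniformly to $\Theta$, with the following properties.*

1. *Each $\theta_N$ solves (8) for some smooth $V_N:\Omega\to\mathbb R$.*
2. *The functions $\theta_N'/|\theta_N'|^2$ are uniformly bounded, and their integrals over $[0,\tau]$ tend to $0$ uniformly for $0\le\tau\le T$.*
3. *The point $\theta_N(0)$ is not a crossing, $\theta_N'(0)=\Theta'(0)$, and $\theta_N''=-\theta_N'-\gamma M[\theta_N]$ near $\tau=0$.*

Property 2 will give stability, and property 3 will be used in Section 5.

*Proof.* **Step 1: Preparing the crossings.** Both strands at a crossing must feel the same force $-\nabla V$. Let $x_c=\Theta(s_1)=\Theta(s_2)$ be a crossing, and put $M_i=M[\Theta](s_i)$.

We may assume $M_1\ne M_2$. Indeed, let $k$ be the $T$-periodic function equal to $e^{-s}/(1-e^{-T})$ on $[0,T)$. A variation $\dot\Theta$ supported away from the crossing times changes $M_1-M_2$ at the rate

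$$
-\int_0^T\big[k(s_1-s)-k(s_2-s)\big]\,DH\big(x_c-\Theta(s)\big)\,\dot\Theta(s)\,ds .
$$

The bracket never vanishes, and $DH$ is invertible for $s$ near $s_1$. So this rate can be made nonzero.

Choose $q_c\in\mathbb R^2$ off the line through $\gamma M_1$ and $\gamma M_2$. Choose its side so that the vectors $\mathbf v_i=\gamma M_i-q_c$ have the same orientation as the vectors $\Theta'(s_i)$. There is a compactly supported diffeomorphism of the plane that fixes $0$ and whose derivative there takes $\Theta'(s_i)$ to $\mathbf v_i$. Rescale it to a small disc about $x_c$ and apply it to $\Theta$.

The crossing times do not change. As the disc shrinks, the change in $\Theta$ tends to zero in $H^1$, so admissibility is preserved. With the $\mathbf v_i$ fixed and $\alpha>0$ as small as we like, we can thus arrange at every crossing that

$$
\Theta'(s_i)=\mathbf v_i,\qquad \big|\mathbf v_i+q_c-\gamma M[\Theta](s_i)\big|<\alpha. \tag{11}
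$$

**Step 2: Choosing the values of the potential.** Let $0=\tau_0<\dots<\tau_J=T$ consist of the endpoints and the crossing times. Let $W_j$ be the work on $[\tau_j,\tau_{j+1}]$. These arcs form a directed graph whose vertices are $\Theta(0)$ and the crossings.

For small $w_0>0$, every directed cycle has positive total weight under the weights $W_j-w_0$. Assign to each vertex, as its *height*, the least weight of a directed path ending there. The height gain $\Delta_j$ along arc $j$ is then at most $W_j-w_0$. Fix $\chi$ from Lemma 6 so that

$$
\ell_j^*:=W_j-\Delta_j-\|\chi'\|^2\int_{\tau_j}^{\tau_{j+1}}|\Theta'|^2d\tau>0\qquad(0\le j<J).
$$

**Step 3: A family of candidate paths.** Let $\mathcal C$ be the closed convex hull of $\mathcal M$, which is compact. We use the parameters

$$
z_j\in\mathcal C\ \text{ with }\ |z_j-z[\Theta](\tau_j)|\le\alpha,\qquad \ell_j\in[\ell_j^*/2,\,2\ell_j^*]\qquad(0\le j<J).
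$$

They range over a compact convex set. For a large integer $N$, we define a path $\theta$ by making three kinds of change to $\Theta$, on disjoint time intervals.

*(i) Local solutions.* At a crossing time $\tau_j$, solve

$$
\vartheta'=-q_c-\gamma U_\vartheta^*\zeta,\qquad \zeta'=u_\vartheta-\zeta,\qquad (\vartheta,\zeta)(\tau_j)=(\Theta(\tau_j),z_j).
$$

At $\tau_0=0$, replace the first equation by $\vartheta''=-\vartheta'+\gamma U_\vartheta^*\zeta$, with $\vartheta'(0)=\Theta'(0)$. In both cases set $\theta=\Theta+\varpi(N(\tau-\tau_j))(\vartheta-\Theta)$. Here $\varpi$ is a fixed cutoff, supported in $[-1,1]$ and equal to $1$ near $0$. By (11), on these intervals

$$
|\theta'-\Theta'(\tau_j)|\le C\alpha+O(1/N), \tag{12}
$$

with $C$ depending only on $\varpi$ and $\gamma$. The term $C\alpha$ is absent for $j=0$.

*(ii) Bursts of speed.* These dissipate the surplus work. Fix $m\in C_c^\infty(0,1)$ with $0\le m\le2$ and $\int m=1$. Let $\bar\tau_j$ be the midpoint of $[\tau_j,\tau_{j+1}]$. Define a diffeomorphism $\psi_j$ of $[0,1]$ by $\psi_j(0)=0$ and

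$$
\psi_j'(\sigma)=1-\frac{m(\sigma)}4+\frac{m(\sigma/\lambda_j)}{4\lambda_j},\qquad \lambda_j=\frac{\|m\|_2^2\,|\Theta'(\bar\tau_j)|^2}{16N\ell_j}.
$$

Set $\theta(\bar\tau_j+\sigma/N)=\Theta(\bar\tau_j+\psi_j(\sigma)/N)$. We have $\psi_j'\ge1/2$, and $\int|\theta'|^2d\tau=\ell_j+O(1/N)$ over this interval.

*(iii) Hairpins.* On every cell $[i/N,(i+1)/N]\subset[0,T]$ at distance more than $N^{-1/2}$ from all $\tau_j$ and $\bar\tau_j$, set $\theta=\Theta+N^{-1}\Theta'\chi(N\tau)$. On these cells,

$$
\theta'=\Theta'\,\Gamma'(N\tau)+O(1/N). \tag{13}
$$

All of the following estimates are uniform in the parameters. We have $\theta-\Theta=O(1/N)$, the length of $\theta$ is bounded, and $|\theta'|$ is bounded below.

The vector $\theta'/|\theta'|^2$ is the complex conjugate of $1/\theta'$. By (10) and (13), its integral over each cell in (iii) is $O(N^{-2})$. The remaining times have total length $O(N^{-1/2})$. This proves property 2.

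Next we check that $\theta$ has the same crossings as $\Theta$. If $\theta(s)=\theta(\tilde s)$, then $\Theta(s)-\Theta(\tilde s)=O(1/N)$. So either $s-\tilde s=O(1/N)$, or $(s,\tilde s)$ is within $O(1/N)$ of a pair of crossing times.

In the first case, magnify space and time by $N$. The path between the two times is then a reparametrized piece of $\Theta$, or is $C^1$-close to a straight line by (12), or is $C^1$-close to a bounded piece of a similar copy of $\Gamma$ with some cells possibly straightened. Each of these is embedded, so $s=\tilde s$. In the second case, (12) confines the two strands to narrow cones about the independent directions $\mathbf v_1,\mathbf v_2$. If $\alpha$ was chosen small enough, they meet only at $x_c$, and they do so transversally.

**Step 4: Making the path consistent.** Since $M[\theta]\to M[\Theta]$ uniformly and the lengths are bounded, integration by parts gives $\int M[\theta]\cdot\theta'\to\int M[\Theta]\cdot\Theta'$ on each arc. By (ii) and (13), $\int|\theta'|^2\to(1+\|\chi'\|^2)\int|\Theta'|^2+\ell_j$. Thus the work $W_j[\theta]$ of $\theta$ on arc $j$ satisfies

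$$
\ell_j+W_j[\theta]-\Delta_j\to\ell_j^* .
$$

Also, $z[\theta](\tau_j)$ lies in $\mathcal C$ and tends to $z[\Theta](\tau_j)$. For large $N$, the continuous map

$$
(z_j,\ell_j)_j\mapsto\big(z[\theta](\tau_j),\ \ell_j+W_j[\theta]-\Delta_j\big)_j
$$

therefore sends the parameter set into itself. Schauder's theorem gives a fixed point. Let $\theta=\theta_N$ be its path.

At the fixed point, $W_j[\theta]=\Delta_j$. Near $\tau_j$, the functions $z[\theta]$ and $\zeta$ solve the same linear equation with the same value at $\tau_j$, so they agree. This proves property 3. It also shows that $E:=\gamma M[\theta]-\theta'$ equals $q_c$ on both strands near each crossing.

**Step 5: Building the potential.** Let $V_*(\tau)$ be the height of $\Theta(0)$ plus $\int_0^\tau E\cdot\theta'$. Because $W_j[\theta]=\Delta_j$, this function is periodic, and it equals the height of each crossing at both visits. We need a smooth function on $\Omega$ with value $V_*$ and gradient $E$ along $\theta$.

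Near a crossing, an affine function with gradient $q_c$ has this property. Near any other point of the path, with $n$ the unit normal, we can take

$$
V\big(\theta(s)+y\,n(s)\big)=V_*(s)+y\,E(s)\cdot n(s).
$$

These local functions have the same values and gradients along the path. A partition of unity therefore combines them into the required $V_N$. ∎

### 4.3 Stability

Give $\mathcal X=\mathbb R^2\times\mathcal H$ the inner product $\xi\cdot\tilde\xi+\gamma\langle b,\tilde b\rangle$, and write $a\otimes b$ for the operator $a\langle b,\cdot\rangle$. Let $\theta=\theta_N$ and $z=z[\theta_N]$. The linearization of (7) about $p_*=(\theta,z)$ is

$$
\xi'=-S\xi-\gamma U_\theta^*b,\qquad b'=U_\theta\xi-b,\qquad S=\nabla_\theta^2\big(V+\gamma\langle u_\theta,z\rangle\big). \tag{14}
$$

Let $Y$ be its time-$T$ map. Let $\Sigma=p_*'(0)^\perp$, and let $\Pi_\Sigma$ be the orthogonal projection onto $\Sigma$. Put $\mathbf n(\tau)=(n(\tau),0)\in\mathcal X$, and note that $\mathbf n(0)\in\Sigma$. Finally, let $\Pi$ be the orthogonal projection onto $\Sigma\cap\mathbf n(0)^\perp$.

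**Proposition 8.** *Let $\delta_1>0$. For every large $N$, the potential in Proposition 7 can be chosen so that $\|\Pi_\Sigma Y-e^{-T}\Pi\|<\delta_1$.*

*Proof.* Write $\xi=\varphi\theta'+yn$ and $b=\varphi z'+c$. Since $p_*'$ solves (14), we have

$$
\varphi'\theta'+y'n+yn'=-ySn-\gamma U_\theta^*c,\qquad \varphi'z'+c'=yU_\theta n-c .
$$

Eliminating $\varphi'$ gives

$$
y'=-(n\cdot Sn)\,y-\gamma\langle U_\theta n,c\rangle,\qquad c'=-c+B_Nc+y\,\mathbf k, \tag{15}
$$

where

$$
B_N=\gamma\,z'\otimes U_\theta\frac{\theta'}{|\theta'|^2},\qquad \mathbf k=U_\theta n+\frac{(Sn+n')\cdot\theta'}{|\theta'|^2}\,z' .
$$

We first suppress $y$. By patching squares of local defining functions, we obtain a smooth function $V_1\ge0$ that vanishes on the path. Its Hessian there is $\varrho(\tau)\,n\otimes n$, with $\varrho>0$ except at the crossings. Replacing $V_N$ by $V_N+\Lambda V_1$ leaves $p_*$, $B_N$ and $\mathbf k$ unchanged, and adds $-\Lambda\varrho y$ to $y'$.

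For fixed $N$, solutions of (15) with initial data of norm one are bounded on $[0,T]$ uniformly in $\Lambda\ge0$. Hence

$$
|y(\tau)|\le e^{-\Lambda\int_0^\tau\varrho}+C_N\int_0^\tau e^{-\Lambda\int_s^\tau\varrho}\,ds\longrightarrow0\qquad(\Lambda\to\infty,\ \tau>0).
$$

The time-$T$ map of (15) thus converges in norm to $(y,c)\mapsto(0,e^{-T}Z_N(T)c)$, where $Z_N'=B_NZ_N$ and $Z_N(0)=1$.

We now let $N\to\infty$. The functions $z'=u_\theta-z$ and $U_\theta$ converge uniformly to smooth limits. By property 2, $B_N$ is uniformly bounded and $\mathcal B_N(\tau)=\int_0^\tau B_N$ tends uniformly to $0$. Integration by parts gives

$$
Z_N(T)=1+\mathcal B_N(T)Z_N(T)-\int_0^T\mathcal B_NB_NZ_N\,d\tau\longrightarrow1 .
$$

At $\tau=0$, the map $X=(\xi,b)\mapsto(y,c)$ is bounded independently of $N$, and $\Pi_\Sigma(0,c)=\Pi X$. The claim follows by taking first $N$ and then $\Lambda$ large. ∎

**Remark.** The term $B_N$ is the feedback between the timing of the bump and its adaptation trail. The slow backward segments of the hairpins cancel this feedback, and only the free decay $e^{-T}$ of the trail remains.

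## 5 Chaos on the Torus

### 5.1 Equivalent Control System

Fix a periodic solution and a potential $V$ as in Proposition 8. We add a scalar feedback to the linearization:

$$
\xi'=-S\xi-\gamma U_\theta^*b+a(\tau,n\cdot\xi)\,n,\qquad b'=U_\theta\xi-b, \tag{16}
$$

where $a\in C_c^\infty((0,h_0)\times\mathbb R)$. We take $h_0$ so small that $[0,h_0]$ contains no crossing time and the equation in property 3 holds there. Section 5.3 will show how a stationary input produces this feedback.

Since $p_*'$ solves (14) and $U_\theta^*z'=M[\theta]$, we have $S\theta'=-\theta''-\gamma M[\theta]$. Property 3 therefore says that $S\theta'=\theta'$. As $S$ is symmetric, $S=1+\sigma(\tau)\,n\otimes n$ on $[0,h_0]$ for some smooth function $\sigma$. With $y=\langle\mathbf n,X\rangle$, equation (16) becomes

$$
X'=(-1+A(\tau))X+\big(a(\tau,y)-\sigma y\big)\mathbf n,\qquad A(\xi,b)=(-\gamma U_\theta^*b,\ U_\theta\xi).
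$$

The operator $A$ is skew-adjoint, so the solution of $O'=AO$, $O(0)=1$ is orthogonal. Substitute $X=e^{-\tau}OZ$ and $a=\sigma y+e^{-\tau}\tilde a(\tau,e^\tau y)$. The result is

$$
Z'=\tilde a\big(\tau,\langle\mathbf e(\tau),Z\rangle\big)\,\mathbf e(\tau),\qquad \mathbf e=O^*\mathbf n. \tag{17}
$$

The unit vector $\mathbf e(\tau)$ has two properties.

1. It lies in $\Sigma$.
2. At each $\tau$, the vectors $\mathbf e,\mathbf e',\mathbf e'',\dots$ are linearly independent.

For the first, the solution $p_*'$ of (14) has $y=0$. Hence $p_*'(\tau)=e^{-\tau}O(\tau)p_*'(0)$, and $\langle\mathbf e(\tau),p_*'(0)\rangle=0$.

For the second, $\mathbf e^{(k)}=O^*(d/d\tau-A)^k\mathbf n$. For $k=0$, the vector $\mathbf n$ is nonzero and has no $\mathcal H$-component. For $k\ge1$, induction shows that the $\mathcal H$-component of $(d/d\tau-A)^k\mathbf n$ is

$$
-D_\theta^ku_\theta[n,\theta',\dots,\theta']+\big(\text{a combination of derivatives of }u_\theta\text{ of orders }1,\dots,k-1\big).
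$$

By (H1) and (H3), $u_\theta$ contains every nonconstant Fourier mode. No nonzero differential operator with constant coefficients annihilates such a function. Independence follows.

### 5.2 Approximation of Smooth Maps

Let $\mathbf e_0=\mathbf e,\mathbf e_1,\mathbf e_2,\dots$ be the Gram–Schmidt orthonormalization of $\mathbf e,\mathbf e',\mathbf e'',\dots$, and let $E_k(\tau)=\operatorname{span}(\mathbf e_0,\dots,\mathbf e_k)$. We write points of $\mathcal X$ as $(y,X_1,\tilde X_1,X_2)$. Here $(y,X_1,\tilde X_1)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$ are the coordinates in $E_{2d}(0)$, and $X_2\perp E_{2d}(0)$. Define

$$
\mathcal G(y,X_1,\tilde X_1,X_2)=\big(0,\ e^TG(X_1),\ 0,\ X_2\big).
$$

**Lemma 9.** *For every $h\in(0,h_0)$, the map $\mathcal G$ is a smooth limit of time-$h$ maps of (17) with $\tilde a\in C_c^\infty((0,h)\times\mathbb R)$.*

The proof enlarges a set of reachable maps by repeated limits, as in the saturation method of Jurdjevic and Kupka [15]. Its last part uses the principle that linear maps and one nonlinearity generate general flows, for which see [16, 17]. The difficulty here is that (17) offers only one direction at a time, and in a fixed order.

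*Proof.* We work with smooth maps of $\mathcal X$ whose derivatives are bounded on bounded sets. Composition is continuous under smooth convergence. Let $\mathcal R(\tau)$ be the set of maps that, for every small $h>0$, are smooth limits of transition maps of (17) with controls in $C_c^\infty((\tau,\tau+h)\times\mathbb R)$.

The set $\mathcal R(\tau)$ is closed. It is also a semigroup, because the support of each control leaves room before it for another. Concatenation of controls gives one more rule:

$(\ast)$ If $\tau_i\downarrow\tau$, $F_i\in\mathcal R(\tau_i)$, $\tilde F_i\in\mathcal R(\tau)$ and $F_i\circ\tilde F_i\to F$, then $F\in\mathcal R(\tau)$.

Maps of $E_k(\tau)$ will always be extended by the identity on its orthogonal complement.

**Step 1: One direction.** Let $\phi\in C_c^\infty(\mathbb R)$, and let $m\in C_c^\infty(0,1)$ be nonnegative with integral $1$. Use the control $h^{-1}m((\cdot-\tau)/h)\,\phi(y)$ and let $h\to0$. This shows that $\mathcal R(\tau)$ contains the flow of $\phi(\langle\mathbf e_0,Z\rangle)\mathbf e_0$. By cutting off, the same holds for every smooth $\phi$ with a complete flow. Linear $\phi$ give $GL^+(E_0(\tau))\subset\mathcal R(\tau)$.

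**Step 2: Linear maps.** Suppose $GL^+(E_k(\tau))\subset\mathcal R(\tau)$ for every $\tau\in[0,h_0)$. Let $P$ and $P_h$ be the orthogonal projections onto $E_k(\tau)$ and $E_k(\tau+h)$. The Frenet equations give

$$
P_h=P+h\varkappa\,(\mathbf e_{k+1}\otimes\mathbf e_k+\mathbf e_k\otimes\mathbf e_{k+1})+O(h^2),\qquad \varkappa=\langle\mathbf e_k',\mathbf e_{k+1}\rangle>0 .
$$

Dilate $E_k(\tau)$ by $\lambda>0$, and then dilate $E_k(\tau+h)$ by $\lambda^{-1}$. The product is

$$
(1-P_h+\lambda^{-1}P_h)(1-P+\lambda P)
=1-\lambda h\varkappa\,\mathbf e_{k+1}\otimes\mathbf e_k+\lambda^{-1}h\varkappa\,\mathbf e_k\otimes\mathbf e_{k+1}+O\big(h+(\lambda+\lambda^{-1})h^2\big).
$$

Fix $s>0$, take $\lambda=\varkappa h/s$ or $\lambda=s/(\varkappa h)$, and let $h\to0$. By $(\ast)$, $\mathcal R(\tau)$ contains the shears

$$
S^+_s=\begin{pmatrix}1&s\\0&1\end{pmatrix},\qquad S^-_s=\begin{pmatrix}1&0\\-s&1\end{pmatrix}
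$$

of the plane spanned by $\mathbf e_k$ and $\mathbf e_{k+1}$.

The product $S_s^+S_{1/s}^-$ has trace $1$ and determinant $1$, so its sixth power is the identity. The inverses of both shears are therefore in the semigroup as well. These shears and $GL^+(E_k)$ generate $GL^+(E_{k+1})$. By induction, $GL^+(E_k(\tau))\subset\mathcal R(\tau)$ for all $k$. Taking limits, $\mathcal R(\tau)$ also contains every singular linear map of $E_k(\tau)$.

**Step 3: Nonlinear maps.** Let $E=E_{2d}(0)$. Conjugate the flows of Step 1 by $GL^+(E)$. This gives the flows of all vector fields $\phi(\langle\mathbf a,Z\rangle)\mathbf b$ on $E$ with $\phi$ smooth and periodic and $\langle\mathbf a,\mathbf b\rangle\ne0$. The Lie–Trotter product formula gives the flows of their finite sums.

For $\mathbf a\ne0$, every vector is a sum of two vectors that are not orthogonal to $\mathbf a$. We thus obtain the flows of all trigonometric polynomial vector fields on $E$. These approximate any smooth vector field on a compact set, with all derivatives. So $\mathcal R(0)$ contains the flow of every complete smooth vector field on $E$.

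In particular, it contains the shear $(y,X_1,\tilde X_1)\mapsto(y,X_1,\tilde X_1+e^TG(X_1))$. Composing with two singular linear maps gives

$$
(y,X_1,\tilde X_1)\mapsto(0,X_1,0)\mapsto(0,X_1,e^TG(X_1))\mapsto(0,e^TG(X_1),0).
$$

Hence $\mathcal G\in\mathcal R(0)$. ∎

We now return to (16). Use $a=\sigma y+e^{-\tau}\tilde a(\tau,e^\tau y)$ on $[0,h]$, and $a=0$ afterwards. The time-$T$ map is the time-$h$ map of (17), followed by a linear map that tends to $Y$ as $h\to0$. The term $\sigma y$ can be cut off near the ends of $[0,h]$ and for large $|y|$. On a given bounded set, this changes the time-$T$ map arbitrarily little in $C^r$. We conclude that

$$
Y\circ\mathcal G\ \text{ is a smooth limit of time-}T\text{ maps of (16) with }a\in C_c^\infty((0,h_0)\times\mathbb R). \tag{18}
$$

### 5.3 Return Map of the Full Neural Field Model

*Proof of Theorem 3.* We make five successive choices. Each adds an error of less than $\delta/5$ in $C^r$ on a fixed ball.

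**The periodic solution.** The $C^r$ norm of $\mathcal G$ on the ball depends only on $G$, $T$ and $r$. By Propositions 7 and 8, we can therefore choose $p_*$ and $V$, with $\theta$ as close to $\Theta$ as we like, so that $\Pi_\Sigma Y\mathcal G$ is close to $e^{-T}\Pi\mathcal G$. Since $E_{2d}(0)\subset\Sigma$ and $\mathbf e_0(0)=\mathbf n(0)$, the restriction of the latter map to $\Sigma$ is

$$
(y,X_1,\tilde X_1,X_2)\mapsto\big(0,\ G(X_1),\ 0,\ e^{-T}X_2\big). \tag{19}
$$

**The control.** By (18), we choose $a$ so that the time-$T$ map $Y_a$ of (16) is close to $Y\mathcal G$.

**The width of the tube.** Take $\Phi\in C_c^\infty((0,h_0)\times\mathbb R)$ with $\partial_y\Phi=a$ on a neighborhood of the bounded range of $y$ visited by the solutions in question. In tubular coordinates $\theta(s)+y\,n(s)$ about the arc $\theta([0,h_0])$, define

$$
V_\eta=V-\eta^2\,\Phi(s,y/\eta).
$$

For small $\eta$, the support of this change stays a fixed distance from the rest of the route. In (7), with potential $V_\eta$, write the solution as $p_*(\tau)+\eta X$, where $X=(\xi,b)$. Then $s=\tau+O(\eta)$ and $y/\eta=n\cdot\xi+O(\eta)$. The additional term in $\xi'$ is

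$$
\partial_y\Phi\,\nabla y+\eta\,\partial_s\Phi\,\nabla s=a(\tau,n\cdot\xi)\,n+O(\eta).
$$

The rescaled vector field is thus smooth up to $\eta=0$, where it equals (16).

Consider the section $p_*(0)+\eta\Sigma$. A return at time $T+\eta t_1$ requires

$$
\Big\langle p_*'(0),\ \eta^{-1}\big(p_*(T+\eta t_1)-p_*(T)\big)+X(T+\eta t_1)\Big\rangle=0 .
$$

This equation is smooth up to $\eta=0$, where its derivative in $t_1$ is $|p_*'(0)|^2>0$. By the implicit function theorem, the return map in the coordinate $X\in\Sigma$ converges in $C^r$ to $\Pi_\Sigma Y_a$. We fix a small $\eta$.

**The input.** We approximate $V_\eta$ in $C^{r+2}$ by a trigonometric polynomial, which changes the return map arbitrarily little in $C^r$. By (H3), this potential comes from a trigonometric polynomial $I$.

**The small parameter.** For (1) we use the section defined by $(\theta,z)\in p_*(0)+\eta\Sigma$. The remaining variable is $v-v_*(\theta,z)\in\ker U_\theta^*$. We identify it with a vector $\zeta\in\ker U_{\theta_N(0)}^*$ by orthogonal projection. By Lemma 5(b) and the implicit function theorem, the return map of (1) converges in $C^r$ as $\varepsilon\to0$. The limit is the return map of (7) in $X$, together with $\zeta\mapsto0$.

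Setting $X_3=(y,\tilde X_1,\zeta)$ turns (19) into (4). The statements about the return time and about $|u-u_\Theta|$ follow from the same approximations and the last assertion of Lemma 5. ∎

*End of the proof of Theorem 2.* Apply Theorem 3 with $G=0$, $r=1$ and $\delta<1-e^{-T}$. The return map is then a contraction of the unit ball into itself. Its fixed point gives the required stable periodic solution. So admissible routes are storable, and Section 4.1 gives the rest. ∎

*Proof of Corollary 4.* Embed $Q$ in some $\mathbb R^d$. Near $Q$, let $G$ be the nearest-point projection onto $Q$ followed by $\Psi$. We may assume that $Q$ lies inside the unit ball. By Theorem 2(b), we can take $T$ so large that the route is admissible and $e^{-T}\sup\|D\Psi^{-1}\|<1$. Then (4) acts on $Q\times\{0\}\times\{0\}$ as $\Psi$, and it contracts the normal directions more strongly than any tangent direction.

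We now use the persistence theorem for normally hyperbolic manifolds [18, 19]. It states that a compact, smooth, normally attracting invariant manifold of a $C^1$ map of a Banach space, on which the map is a diffeomorphism, persists under $C^1$-small perturbations as a $C^1$-close attracting invariant manifold. The ambient map need not be invertible. Theorem 3 with small $\delta$ thus gives the first claim. The second follows from the structural stability of Anosov diffeomorphisms. ∎

**Remark.** One input can hold finitely many routes in general position, each with its own map $G$. Circuits are then allowed to pass from one route to another, and all must have positive work. This holds for slow traversal when $g>\beta$. The construction is applied to all the routes at once. The only change is in Step 1 of Proposition 7, where the term $k(s_2-s)$ is absent at a crossing of two different routes. Different initial conditions then select different reliable sequences, as observed in [1].

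## 6 Discussion

In [6], the value $g=\beta$ marks the onset of traveling bumps without input. Under (H1)–(H3), we have shown that it also separates two very different regimes when all stationary inputs are allowed. Below it, every bump comes to rest. At any value above it, the same network can follow any slow route and can carry any smooth finite-dimensional dynamics, to any accuracy. No asymmetric connections or time-dependent signals are needed. The work inequality identifies the obstruction to storing a sequence: around each circuit, adaptation must supply at least as much energy as the motion dissipates.

Although the centroid has only two coordinates, the dimension of the attractors is unbounded. The extra variables belong to the adaptation trail. Our argument uses infinitely many Fourier modes of the kernel, and it does not apply to the finite truncations used for the bifurcation diagrams in [6].

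The results have several limits. The inputs are constructed for the purpose and have fine spatial structure. We give no bound on their degree or amplitude, nor on $\varepsilon_0$, although the applied input $\varepsilon I$ tends to zero with $\varepsilon$. For fixed $\varepsilon$ the attractors persist on open sets of inputs, but we do not claim that they are typical. The prescribed chaotic dynamics take place in a thin tube about the route, and we have not proved that the particular attractors computed in [6] are chaotic. Assumption (H3) is generic, but we have not verified it for the parameter values used there. Finally, the hairpins and the sideways control both need a second spatial dimension, so the corresponding questions on the ring are not settled here.

## Appendix A: Networks Satisfying the Assumptions

### A.1 A Stable Bump

Assumption (H2) persists under small symmetric changes of $K$ and small changes of $f$. Indeed, $L_0$ is invertible on symmetric functions, so the implicit function theorem continues $u_0$. Translation invariance keeps the double eigenvalue at $0$, and $\mathcal M$ remains embedded.

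For an example, let $m(a)$ be the mean of $\cos x$ under the density proportional to $e^{a\cos x}$, so that $m=a/2-a^3/16+\cdots$. Fix a small $a>0$ and put $B=a/m$. Then $Bm'<1$. With $C(x)=\cos x_1+\cos x_2$, take

$$
K=-A+BC,\qquad u_0=-A+aC,\qquad f(u)=e^{u+A}\Big/\int_\Omega e^{aC}dx .
$$

Then $u_0=K*f(u_0)$, and the range of $L_0+1$ lies in the span of $1$, $\cos x_i$ and $\sin x_i$. This operator has the eigenvalue $1$ on $\sin x_1$ and $\sin x_2$, and the eigenvalue $Bm'$ on $\cos x_1-\cos x_2$. In the basis $(1,\,C-2m)$ of the remaining plane, its matrix is

$$
\begin{pmatrix}-A+2Bm^2&2Bmm'\\ Bm&Bm'\end{pmatrix}.
$$

As $A\to\infty$, the eigenvalues of this matrix tend to $-\infty$ and $Bm'$. So (H2) holds for large $A$.

Now add a small positive multiple of a periodized Gaussian to $K$. Replace $f$ by the logistic function $f/(1+\sigma f)$, with $\sigma>0$ small. The resulting network is analytic and satisfies (H1) and (H2).

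### A.2 Fourier Coefficients of the Bump

**Proposition 10.** *Suppose that (H1) and (H2) hold, that $K$ and $f$ are real analytic, and that $f>0$. For a real symmetric sequence $p\in\ell^\infty(\mathbb Z^2)$, let $K_p$ have the coefficients $\kappa_k+p_k\bar\kappa_k$. Then (H1)–(H3) hold for a residual set of $p$ in a ball about $0$.*

*Proof.* On a small ball, (H1) and (H2) hold, and the bump $u^p$ depends analytically on $p$. Let $\mathcal S$ be the set of $k$ for which the $k$th Fourier coefficient of $f(u^p)$ does not vanish identically in $p$. It contains $0$. By analyticity and Baire's theorem, all these coefficients are nonzero on a residual set $\mathcal O$. We show that $\mathcal S=\mathbb Z^2$.

Let $\mathcal Y$ be the space of symmetric $L^2$ functions with Fourier support in $\mathcal S$. It contains $u^p$ and $f(u^p)$ for all $p$. A variation of $p$ gives

$$
\dot u=-L^{-1}\big(\dot K*f(u^p)\big)\in\mathcal Y ,
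$$

where $L$ is the linearization at $u^p$, restricted to symmetric functions. For $p\in\mathcal O$, the functions $\dot K*f(u^p)$ are dense in $\mathcal Y$, so $L^{-1}\mathcal Y\subset\mathcal Y$. Since $L^{-1}$ is injective and $L^{-1}+1$ is compact, $L^{-1}\mathcal Y=\mathcal Y$. The variations $\dot u$ are therefore dense in $\mathcal Y$.

Differentiating the relation $f(u^p)\in\mathcal Y$ now gives $f'(u^p)\mathcal Y\subset\mathcal Y$. This holds first for $p\in\mathcal O$, and then for all $p$ by continuity. Differentiating once more gives

$$
f''(u^p)\,y_1y_2\in\mathcal Y\qquad\text{for }p\in\mathcal O\text{ and trigonometric polynomials }y_1,y_2\in\mathcal Y .
$$

Taking $y_2=1$, we see that multiplication by $f''(u^p)$ preserves $\mathcal Y$. Being self-adjoint, it commutes with the orthogonal projection onto $\mathcal Y$. It is also injective, because $f''(u^p)$ is a nonzero analytic function. Hence $y_1y_2\in\mathcal Y$.

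Apply this to the sums of $e^{ik\cdot x}$ over symmetry orbits. Their products have nonnegative Fourier coefficients, so $\mathcal S+\mathcal S\subset\mathcal S$. Thus $\mathcal S$ is a subgroup of $\mathbb Z^2$ that contains the Fourier support of $u_0$. If it were a proper subgroup, a nonzero translation would leave $u_0$ invariant, contrary to (H2). ∎
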